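# The Time Cost of Deployment Efficiency in Reward-Free Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free exploration of a linear MDP with horizon $H$ needs about $H$ policy deployments. Each deployment lasts $H$ steps, so deployment efficient algorithms run for order $H^2$ steps however many trajectories they collect in parallel. We determine how much of this time is necessary. Suppose each trajectory may be handed a policy at most $k$ times, the first time at launch. With polynomially many trajectories, the optimal elapsed time is $\widetilde\Theta(H^{1+1/k})$ for every $k$. One mid-episode update therefore reduces $H^2$ to $H^{3/2}$, and $O(\log H)$ updates complete the exploration in the time of $1.01$ episodes. The sample complexity is independent of $k$ and of the numbers of states and actions, and no reachability assumption is needed. Under the explorability assumption of Qiao and Wang (2023), and for small $\epsilon$, the same order of time is attained with $\widetilde O(d^2H^4/\epsilon^2)$ trajectories. The main tool is an experiment design that steers populations at all layers at once and loses only one factor of the rank in total.

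## 1 Introduction

Deployment efficient reinforcement learning (RL) targets applications where parallel trajectories are cheap and rounds of adaptation are expensive. In a treatment study or a recommendation system, much of the expense of a round is the wait for its episodes to end. For linear MDPs, $\widetilde\Omega(H)$ deployments are necessary (Huang et al., 2022), and $H$ deployments suffice with the optimal dependence on the dimension $d$ and the accuracy $\epsilon$ (Qiao and Wang, 2023). If an episode consists of 52 weekly decisions, then $H$ consecutive deployments take 52 years.

One could overlap the deployments. The difficulty is that a trajectory must then choose its early actions before the learner knows which of them lead to the unexplored parts of later layers. Occasionally revising its policy may help, but earlier actions cannot be undone.

**Question 1.1.** How long does sample efficient exploration of a linear MDP take if each trajectory can receive only $k$ policies?

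| Result | Assumption | Trajectories | Policies per trajectory | Elapsed time |
|---|---|---|---|---|
| Huang et al. (2022) | reachability $\nu_{\min}$, small $\epsilon$ | $\widetilde O(d^3H^5/(\epsilon\nu_{\min})^2)$ | 1 | $H^2$ |
| Qiao and Wang (2023) | explorability, small $\epsilon$ | $\widetilde O(d^2H^5/\epsilon^2)$ | 1 | $H^2$ |
| Zhang et al. (2025) | none | $\mathrm{poly}(d,H,1/\epsilon)$ | 1 | $H^2$ |
| **Theorem 5.1** | none | $\mathrm{poly}(d,H,1/\epsilon)$ | $k$ | $2H^{1+1/k}$ |
| **Theorem 5.2(a)** | none | $\widetilde O(\mathrm{poly}(d,H)/\epsilon^2)$ | $k$ | $\widetilde O(H^{1+1/k})$ |
| **Theorem 5.2(b)** | explorability, small $\epsilon$ | $\widetilde O(d^2H^4/\epsilon^2)$ | $k$ | $3H^{1+1/k}$ |
| **Lower bound (Theorem 5.3)** | holds under explorability | polynomial | $k$ | $\widetilde\Omega(H^{1+1/k})$ |

*Table 1: Reward-free exploration of linear MDPs. Time is counted in environment steps.*

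**Our contributions.**

- We give an algorithm with elapsed time $O(H^{1+1/k})$ whose sample complexity is one fixed polynomial for all $k$.
- We prove a matching lower bound for every $k$. In particular, overlapping ordinary deployments ($k=1$) saves at most a logarithmic factor.
- We extend G-optimal design to many populations that occupy different layers and have arbitrary, mutually inconsistent state distributions (Theorem 3.1).

### 1.1 Closely related works

Our starting point is Qiao and Wang (2023). We borrow their use of offline experiment design and of a finite set of greedy decision rules. Zhang et al. (2025) removed the reachability assumption while keeping $H$ deployments. Barnea et al. (2026) study the trade-off between phases and agents in tabular MDPs. All of these works count completed episodes. With unrestricted adaptivity, Hu et al. (2023) use $\widetilde O(d^2H^4/\epsilon^2)$ trajectories, and Wagenmaker et al. (2022) prove an $\Omega(d^2H^2/\epsilon^2)$ lower bound.

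Changing the policy during an episode is common in large RL systems (Espeholt et al., 2020; Piché et al., 2025). There the purpose is throughput, and no exploration guarantee is given.

The closest theorem is due to Dereniowski et al. (2015). They show that polynomially many agents, released in waves and coordinated at every step, explore a graph in time linear in its depth. The idea of multiplying the losses of successive waves so that they telescope is theirs. Their proof counts leaves of a spanning tree, so it relies on deterministic moves and on a team larger than the graph.

**A remark on technical novelty.** A stochastic MDP has no such tree, and a linear MDP may never show the same state twice. We replace leaf counts by an entropy argument that depends only on the rank of the transitions. We run this argument in a simulated model, in slow motion, and let real trajectories catch up with the simulation. This is what reduces the number of updates from $H$ to $k$.

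## 2 Problem setup

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. We write $z=(s,a)$. A *rule* maps states to distributions over actions. For a measure $\nu$ on states, a rule $\alpha$ and a kernel $P$, we write $\nu\alpha$ for the induced measure on pairs and $\nu\alpha P$ for the next-state measure. Also $\nu(f)=\sum_s\nu(s)f(s)$ and $Pf(z)=\sum_{s'}P(s'|z)f(s')$. The letter $C$ denotes a sufficiently large universal constant.

**Linear MDP (Jin et al., 2020).** The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large, the initial state $s_1$ is fixed, and $d,H\ge2$. The feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is known and $\|\phi\|_2\le1$. A stochastic kernel is *admissible* if $P(s'|z)=\langle\phi(z),\mu(s')\rangle$, where $\|\sum_{s'}f(s')\mu(s')\|_2\le\sqrt d$ for all $f:\mathcal S\to[0,1]$. The unknown kernels $P_1,\dots,P_H$ are admissible. Rewards $r_h$ are linear in $\phi$ with values in $[0,1]$.

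Only Theorem 5.2(b) uses the explorability parameter
$$\lambda^\star=\min_h\sup_\pi\lambda_{\min}\big(\mathbb E_\pi[\phi(z_h)\phi(z_h)^\top]\big).$$

**Reward-free RL.** The learner explores without rewards and then maps each reward function to a policy. It is *$(\epsilon,\delta)$-correct* if, with probability at least $1-\delta$, all of these policies are $\epsilon$-optimal.

**Definition 2.1 (Instructions and elapsed time).** In each *tick*, every running trajectory takes one step. Time $t$ is the moment after $t$ ticks. Between ticks, the learner sees all transitions so far, may launch new trajectories at $s_1$, and may send *instructions*. An instruction is a policy that its recipient follows until the next instruction. In a *$k$-instruction algorithm*, each trajectory receives at most $k$ instructions, the first at launch. The *elapsed time* is the number of ticks until exploration ends.

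Trajectories cannot be paused, copied or started at intermediate states. Computation is not charged. Ordinary deployments have $k=1$.

## 3 Technique overview

A natural plan is to re-aim the trajectories at each instruction using an ordinary experiment design. Each re-aiming can lose a factor $d$ of coverage. The total loss $d^k$ is superpolynomial when $k\approx\log H$. Three ideas avoid this.

### 3.1 Experiment design for all layers at once

Suppose that one population is at each layer $h$, with state measure $\nu_h$. The next theorem moves all of them one step. Along the path of any comparison policy, it bounds the *product* of the factors by which the populations thin out.

**Theorem 3.1.** Let $G_1,\dots,G_H$ be nonnegative kernels from pairs to states, with row sums at most 1 and rank at most $D$, where $D\ge1$. Let $u$ be a rule with $G_h(\cdot|s,a)\le d\sum_{a'}u(a'|s)G_h(\cdot|s,a')$ for all $h,s,a$. Let $\nu_1=\delta_{s_1}$, and let $\nu_2,\dots,\nu_H$ be arbitrary nonnegative measures. Then there are rules $\pi_h\ge u/H$ such that, for every deterministic Markov policy $\sigma$, layer $e\in[H]$ and state $x$,
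$$\sum_{\text{paths }s_1,\dots,s_e=x}\ \prod_{h<e}G_h\big(s_{h+1}|s_h,\sigma_h(s_h)\big)\,\frac{\nu_h(s_h)}{(\nu_h\pi_hG_h)(s_{h+1})}\ \le\ 3HD. \tag{1}$$
Paths with a zero numerator are omitted from the sum.

### 3.2 A surrogate model that only grows

Theorem 3.1 involves state probabilities, which cannot be estimated in a large state space. We therefore apply it to a surrogate model that agrees with the data on a small class of test functions. As in Kearns and Singh (2002), a state enters the model once it is *known*. Its surrogate transitions are never revised, so products from different rounds cancel exactly. Real trajectories imitate the simulated populations by matching feature moments.

### 3.3 Catching up with a slow simulation

The simulated populations advance one layer every $B=H^{1/k}$ ticks. A real trajectory advances one layer per tick and replays decisions that the simulation has already made. It needs a new instruction only when it has used up those decisions. Each instruction divides its remaining distance by $B$, so $k$ instructions suffice.

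## 4 Algorithms

The parameters are $k$, the number $W$ of simulated populations (*cohorts*) that collect data, a batch size $n\ge2$, and thresholds $\kappa_1,\dots,\kappa_W\ge1/n$. Set $\beta=Cd\sqrt{\log(nWH/\delta)}$.

**Probing rule.** For each state choose actions $u_1(s),\dots,u_d(s)$ such that every $\phi(s,a)$ is a combination of the vectors $\phi(s,u_j(s))$ with coefficients in $[-1,1]$ (Lemma A.1). The rule $u$ plays $u_j(s)$ for a uniform $j\in[d]$.

**Test functions.** Let $\mathcal Q$ be the set of quadratic forms $z\mapsto\phi(z)^\top A\phi(z)$ with values in $[0,1]$. This set is compact and convex. The constant function 1 is linear in $\phi$, so linear functions are also quadratic forms.

Let $\Pi_0$ consist of $u_1,\dots,u_d$ and one greedy rule for each member of a minimal $1/(2n)$-net of $\mathcal Q$ in the sup norm. Define
$$\mathcal F=\big\{s\mapsto\min\{1,nq(s,\sigma(s))\}:q\in\mathcal Q,\ \sigma\in\Pi_0\big\}\ \cup\ \big\{s\mapsto\max_aq(s,a):q\in\mathcal Q\big\}.$$
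Since $q/n\in\mathcal Q$ whenever $q\in\mathcal Q$, this class contains each $q(\cdot,\sigma(\cdot))$.

**Steering rules.** Given a sub-probability measure $\nu$ and a rule $\pi$, a *steering rule* is a mixture $\alpha$ of rules in $\Pi_0$ such that
$$(\nu\alpha)(q)\ge(\nu\pi)(q)-1/n\qquad\text{for all }q\in\mathcal Q. \tag{2}$$
For each fixed $q$, some greedy rule in $\Pi_0$ satisfies (2). By the minimax theorem, one mixture satisfies it for all $q$.

**Confidence sets.** A batch of transitions $(z_l,s_l')_{l\le n}$ defines $\Lambda=I+\sum_l\phi(z_l)\phi(z_l)^\top$ and
$$\mathcal C=\Big\{P\text{ admissible}:\ \Big\|\sum_l\phi(z_l)\big(f(s'_l)-Pf(z_l)\big)\Big\|_{\Lambda^{-1}}\le\frac\beta4\ \text{ for all }f\in\mathcal F\Big\}. \tag{3}$$
Whenever an algorithm must choose from an empty set of kernels, it takes an arbitrary admissible kernel.

---

**Algorithm 1: Exploration**

Set $\nu_{i,1}=\delta_{s_1}$ for $i\ge1$. For $i\le0$, set $\nu_{i,h}=0$ and $K_{i,h}=\emptyset$. Round $t=1,\dots,W+H-1$ lasts from time $\tau_t$ to time $\tau_{t+1}$, where $\tau_t=\lfloor H^{1/k}(t-1)\rfloor$. In round $t$, cohort $i=t-h+1$ is at layer $h$.

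*At the start of round $t$:*

1. Let $G_h$ equal $\widehat P_h$ on states in $K_{t-h,h}$ and zero elsewhere. Apply Theorem 3.1 to these kernels and the measures $(\nu_{t-h+1,h})_{h\in[H]}$, with $D=dW$. Call the resulting rule at layer $h$ $\pi_{t-h+1,h}$.
2. For each $h$ with $i=t-h+1\in[W]$, compute a steering rule $\alpha_{i,h}$ for $(\nu_{i,h},\pi_{i,h})$.

*At the end of round $t$, for each $h$ with $i=t-h+1\ge1$:*

3. If $i\le W$, read batch $(i,h)$, described below. Form $\Lambda_{i,h}$ and $\mathcal C_{i,h}$, and set
$$K_{i,h}=K_{i-1,h}\cup\Big\{s:\max_j\|\phi(s,u_j(s))\|^2_{\Lambda_{i,h}^{-1}}\le\kappa_i\Big\}.$$
Choose one kernel in $\mathcal C_{i,h}$ and use it to define $\widehat P_h$ on the newly known states. If $i>W$, set $K_{i,h}=K_{W,h}$.
4. Set $\nu_{i,h+1}=(\nu_{i,h}\mathbf 1_{K_{i,h}})\,\pi_{i,h}\widehat P_h$.

*Real trajectories.* For $i\in[W]$ and $h\in[H]$, launch $n$ trajectories at time $\tau_{i+h}-h$. They play $\alpha_{i,1},\dots,\alpha_{i,h-1}$ and then play $u$ until the end. Their transitions at layer $h$ form batch $(i,h)$. A trajectory receives an instruction only when it has run out of rules, and it then gets all of its rules that are available.

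---

**Algorithm 2: Planning**

For each $h$, choose $\bar P_h\in\bigcap_{i\le W}\mathcal C_{i,h}$. Given a reward $r$, return an optimal policy for $(\bar P,r)$.

---

Theorem 3.1 applies in step 1. The rows of $\widehat P_h$ come from at most $W$ kernels of rank at most $d$. All actions of one state use the same linear kernel, so the choice of $u_1,\dots,u_d$ gives
$$\widehat P_h(\cdot|s,a)\le\sum_j\widehat P_h(\cdot|s,u_j(s)). \tag{4}$$

## 5 Main results

**Theorem 5.1.** Let $k\ge1$, $1\le W\le H$ and $\epsilon,\delta\in(0,1)$. For suitable parameters, Algorithms 1 and 2 form an $(\epsilon,\delta)$-correct $k$-instruction algorithm for all linear MDPs, with
$$\text{elapsed time}\le H^{1/k}(H+W),\qquad\text{trajectories}\le(dH/\epsilon)^{CH/W}\log^2(2/\delta).$$
New decision rules are computed in only $H+W-1$ rounds.

**Theorem 5.2.** For every $k\ge1$ there are $(\epsilon,\delta)$-correct $k$-instruction algorithms with the following guarantees.

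(a) For all linear MDPs, the elapsed time is $\widetilde O(H^{1+1/k})$ and the number of trajectories is $\widetilde O(\mathrm{poly}(d,H)/\epsilon^2)$.

(b) If $\epsilon\le\big(\lambda^\star/(dH\log(3/\delta))\big)^C$, the elapsed time is at most $2H^{1+1/k}+H$ and the number of trajectories is $\widetilde O(d^2H^4/\epsilon^2)$. The algorithm does not need to know $\lambda^\star$.

**Theorem 5.3.** Let $d\ge5$, $\epsilon<1/2$ and $\delta\le1/2$. Suppose a $k$-instruction algorithm uses at most $N$ trajectories and $T$ ticks, and is $(\epsilon,\delta)$-correct on all linear MDPs with $\lambda^\star\ge1/d$. Then
$$T\ \ge\ \frac{H-1}{2}\Big(\frac{H-1}{4g}\Big)^{1/k},\qquad g=\lceil\log_{d-1}(8NH)\rceil.$$

**Optimal elapsed time.** With $W=H$, Theorems 5.1 and 5.3 differ by a factor $O(g^{1/k})$. If $H$ and $N$ are polynomial in $d$, then $g=O(1)$. The optimal time is then $\Theta(H^{1+1/k})$, uniformly in $k$.

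**Exploration in about one episode.** Fix $\gamma\in(0,1)$ and take $W=\lceil\gamma H\rceil$ and $k=\lceil\gamma^{-1}\log H\rceil$. By Lemma 6.1 below, the elapsed time is at most $\exp(\gamma)(1+\gamma)H$, and the sample complexity is polynomial. Merely reaching the last layer takes $H-1$ ticks.

**Comparison to Qiao and Wang (2023).** Theorem 5.2(b) keeps their dependence on $d$ and $\epsilon$ and saves a factor $H$ in trajectories. With $k\approx\log H$ it also saves a factor $H$ in time. It uses $2H$ rounds where they use $H$, and its threshold on $\epsilon$ is a smaller polynomial than theirs.

## 6 Proof sketch

We state four lemmas, which are proved in the appendix, and derive Theorem 5.1 from them.

**Lemma 6.1 (Schedule).** In Algorithm 1, every rule is available when it is needed, each trajectory receives at most $k$ instructions, and all trajectories end by time $H^{1/k}(H+W-1)$.

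The *surrogate* is the final model. It moves by $\widehat P_h$ from states in $K_{W,h}$ and stops at all other states. Write $\widehat{\mathbb P}_\pi$ and $\widehat{\mathbb E}_\pi$ for its law and expectation, where terms after the stop count as zero. Put $\eta_h(s)=d\beta\sqrt{\kappa_i}$ for $s\in K_{i,h}\setminus K_{i-1,h}$, and $\eta_h=0$ outside $K_{W,h}$. Define
$$p_i=\max_\pi\widehat{\mathbb P}_\pi(\exists h\le H:\ s_h\notin K_{i,h}),\qquad \Delta=\frac\beta{\sqrt n}+\max_{h,\pi}\widehat{\mathbb E}_\pi\,\eta_h(s_h),\qquad \xi=2H^2\Delta+Hp_W.$$

The central lemma says that if the cohorts rarely meet unknown states, then no policy does.

**Lemma 6.2 (Progress).** Let $\Gamma=6(dHW)^3$, $\zeta>0$ and $0\le i_0<i_0+w\le W$. If $\nu_{i,h}(\mathcal S\setminus K_{i,h})\le\zeta$ for all $h$ and all $i_0<i\le i_0+w$, then
$$p_{i_0+w}\le\Gamma\zeta^{w/(w+H)}.$$

The next two lemmas hold on the event of Lemma A.3, which has probability at least $1-\delta/2$.

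**Lemma 6.3 (Lost mass).** For all $i\le W$ and $h\le H$, we have $\nu_{i,h}(\mathcal S\setminus K_{i,h})\le d^2/(n\kappa_i)+dH\Delta$.

**Lemma 6.4 (Planning).** For every reward, Algorithm 2 returns a $3H\xi$-optimal policy.

*Proof of Theorem 5.1.* Take $\kappa_i=n^{-2/3}$ for all $i$. Then $\Delta\le2d\beta n^{-1/3}$, and Lemma 6.3 bounds every lost mass by $\zeta=3d^2H\beta n^{-1/3}$. Note that $2H^2\Delta\le H\zeta$. If $\zeta\le1$, Lemma 6.2 gives
$$\xi\le2H\Gamma\zeta^{W/(W+H)}. \tag{5}$$
By Lemma 6.4, all returned policies are $\epsilon$-optimal once
$$n^{1/3}\ge3d^2H\beta\,(6H^2\Gamma/\epsilon)^{1+H/W}.$$
This holds for some $n\le(dH/\epsilon)^{O(H/W)}\log^2(2/\delta)$. The algorithm uses $WHn$ trajectories, and Lemma 6.1 gives the remaining claims. ∎

## 7 Some discussions

### 7.1 Deployment complexity does not determine elapsed time

Theorem 5.1 cannot be obtained by rescheduling an arbitrary $H$-deployment algorithm. Consider an MDP whose first action is a word $a\in[4]^H$ that the state remembers. At layer $h$, the trajectory falls into an absorbing state unless $a_h$ equals a hidden symbol $b_h$. Each layer has only four candidate kernels, and $H$ deployments of four trajectories identify the model.

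Here only the first action matters, so later instructions are useless. The proof of Theorem 5.3 for $k=1$ then shows that every algorithm needs time $\Omega(H^2/\log(NH))$. Low rank excludes this example because it limits how much the state can remember.

### 7.2 Computational efficiency and limitations

Our results are information-theoretic. The sets (3) and the rules (2) are defined through nets of size exponential in $d^2$, and the surrogate lives on the full state space. The polynomials in Theorems 5.1 and 5.2(a) have large degree. We do not know whether $\widetilde O(d^2\,\mathrm{poly}(H)/\epsilon^2)$ trajectories suffice in optimal time for every $\epsilon$.

## 8 Conclusion

With $k$ policies per trajectory, sample efficient exploration of a linear MDP takes time $\widetilde\Theta(H^{1+1/k})$. The quadratic time of ordinary deployments is unavoidable, and logarithmically many mid-episode updates remove it. Whether the same law holds under linear Bellman completeness, where the transitions need not have low rank, remains open.

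## Appendix A Technical lemmas

**Lemma A.1 (Barycentric spanner; Awerbuch and Kleinberg, 2008).** A finite set of vectors of rank $D$ contains $D$ vectors that express every member of the set with coefficients in $[-1,1]$.

*Proof.* Choose a basis of maximal volume from the set and apply Cramer's rule. ∎

When the features of a state have rank below $d$, we repeat actions to obtain $u_1,\dots,u_d$.

**Lemma A.2.** If a nonnegative matrix $M$ has rank at most $D$ and row sums at most 1, then $\sum_y\max_xM(x,y)\le D$.

*Proof.* By Lemma A.1, every row is entrywise at most the sum of the spanner rows. ∎

**Proof of Lemma 6.1.** Let $B=H^{1/k}$, and consider batch $(i,h)$ with $t=i+h-1$. Its launch time $\tau_{t+1}-h$ is nonnegative because $\tau_{t+1}\ge t\ge h$.

Suppose one of its trajectories has $\ell\ge1$ steps left, up to and including layer $h$. The time is then $\tau_{t+1}-\ell$. Put $c=\lceil\ell/B\rceil\le\ell$. We have
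$$\tau_{t+1-c}=\lfloor Bt-Bc\rfloor\le\tau_{t+1}-\ell.$$
The rule $\alpha_{i,j}$ is computed at time $\tau_{i+j-1}$, so it is available for all $j\le h+1-c$. This range includes the current layer $h+1-\ell$. One instruction therefore leaves at most $c-1<\ell/B$ steps. After $k$ instructions, fewer than $H/B^k=1$ steps are left. The last instruction also prescribes $u$ from layer $h$ onward.

The trajectory ends at time $\tau_{t+1}+H-h\le B(W+H-1)$. ∎

Let $m_{i,h}$ be the law of $s_h$ in the true MDP under $\alpha_{i,1},\dots,\alpha_{i,h-1}$.

**Lemma A.3.** With probability at least $1-\delta/2$, every batch $(i,h)$ satisfies $P_h\in\mathcal C_{i,h}$ and
$$(m_{i,h}u)\big(\min\{1,nq\}\big)\le\frac1n\sum_l\min\{1,nq(z_l)\}+\frac\beta{\sqrt n}\qquad\text{for all }q\in\mathcal Q. \tag{6}$$

*Proof.* The learner uses nothing from a trajectory before its batch is read. The rules played by a batch are functions of batches from earlier rounds. Conditionally on those batches, its trajectories are therefore independent, with $z_l\sim m_{i,h}u$.

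The set $\mathcal Q$ lies in the unit ball of a normed space of dimension at most $d^2$. Hence $\mathcal F$ and $\{\min\{1,nq\}:q\in\mathcal Q\}$ have $1/n$-nets of log-size $O(d^2\log n)$. Hoeffding's inequality and a union bound give (6).

Now condition also on $z_1,\dots,z_n$. For a unit vector $v$, the numbers $c_l=v^\top\Lambda^{-1/2}\phi(z_l)$ satisfy $\sum_lc_l^2\le1$. For fixed $f$, the sum $\sum_lc_l(f(s'_l)-P_hf(z_l))$ thus exceeds $y$ with probability at most $\exp(-2y^2)$. Take a union bound over a $1/2$-net of the sphere, the net of $\mathcal F$ and all batches. Moving $f$ by $1/n$ changes the norm in (3) by at most $2/\sqrt n$. This gives $P_h\in\mathcal C_{i,h}$. ∎

**Lemma A.4.** If $P,P'\in\mathcal C_{i,h}$ and $f\in\mathcal F$, then $|(P-P')f(z)|\le\beta\|\phi(z)\|_{\Lambda_{i,h}^{-1}}$. In particular, $|(P-P')f(s,a)|\le\eta_h(s)$ for all $s\in K_{i,h}\setminus K_{i-1,h}$ and all $a$.

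*Proof.* Write $(P-P')f=\langle\phi,\theta\rangle$ with $\|\theta\|_2\le2\sqrt d$. By (3), $\|(\Lambda-I)\theta\|_{\Lambda^{-1}}\le\beta/2$. Hence $\|\theta\|_\Lambda\le\beta/2+2\sqrt d\le\beta$, which proves the first claim. For the second, expanding $\phi(s,a)$ in the spanner gives $\|\phi(s,a)\|_{\Lambda^{-1}}\le d\sqrt{\kappa_i}$. ∎

## Appendix B Proof of Theorem 3.1

The case $e=1$ is trivial, so let $e\ge2$. Call $J=(\sigma,e,x)$ a *label*. Let $\Omega$ be the finite set of pairs $(J,\omega)$, where $\omega=(s_1,\dots,s_e)$ is a path that appears in (1). We may assume that $\Omega$ is nonempty. Write $a_h=\sigma_h(s_h)$, and let $L_\pi(J,\omega)$ be the corresponding term of (1).

**Step 1: minimax.** For a distribution $Q$ on $\Omega$, set
$$\Phi(\pi,Q)=\mathbb E_Q\big[\log L_\pi(J,\omega)-\log Q(\omega|J)\big].$$
By the Gibbs variational principle, $\max_Q\Phi(\pi,Q)$ is the logarithm of the largest sum in (1).

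On the compact convex set $\{\pi:\pi_h\ge u/H\}$, all denominators in $L_\pi$ are positive and affine in $\pi$. So $\Phi$ is continuous and convex in $\pi$. It is continuous and concave in $Q$, because conditional entropy is. By the minimax theorem, it suffices to find, for each $Q$, some $\pi$ with $\Phi(\pi,Q)\le\log(3HD)$.

**Step 2: the response to $Q$.** Let $c_h(j,s,s')=Q(e>h,\ J=j,\ s_h=s,\ s_{h+1}=s')$. Define $c_h(j,s)$, $c_h(s,a)$ and $c_h(s)$ in the same way, always including the event $e>h$. Choose
$$\pi_h(a|s)=\Big(1-\frac1H\Big)\frac{c_h(s,a)}{c_h(s)}+\frac{u(a|s)}H,$$
with $\pi_h(\cdot|s)=u(\cdot|s)$ if $c_h(s)=0$. Wherever the denominator is positive, define the reversed kernel
$$R_h(s,a|s')=\frac{\nu_h(s)\pi_h(a|s)G_h(s'|s,a)}{(\nu_h\pi_hG_h)(s')}.$$
Its rows sum to 1, and its rank is at most $D$.

The $h$-th factor of $L_\pi$ equals $R_h(s_h,a_h|s_{h+1})/\pi_h(a_h|s_h)$. The label determines $s_e$, and conditioning reduces entropy. The chain rule, read backwards, therefore gives
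$$-\mathbb E_Q\log Q(\omega|J)\le-\mathbb E_Q\sum_{h<e}\log Q(s_h|J,s_{h+1}).$$
Since $(1-1/H)^{-(H-1)}\le3$, we obtain
$$\Phi\le\log3+\mathbb E_Q\log\prod_{h<e}\frac{R_h(s_h,a_h|s_{h+1})\;c_h(s_h)\;Q(J,s_{h+1})}{c_h(s_h,a_h)\;c_h(J,s_h,s_{h+1})}. \tag{7}$$

**Step 3: shifting indices.** We have $c_1(s_1)=1$ and $Q(J,s_e)=Q(J)=c_1(J,s_1)$. Hence
$$\prod_{h<e}c_h(s_h)=\prod_{h<e-1}c_{h+1}(s_{h+1}),\qquad\prod_{h<e}Q(J,s_{h+1})=\prod_{h<e}c_h(J,s_h).$$
Also $c_{e-1}(J,s_{e-1},s_e)=c_{e-1}(J,s_{e-1})$. The product in (7) thus equals $Z\prod_{h<e-1}Z_h$, where
$$Z_h=\frac{R_h(s_h,a_h|s_{h+1})\,c_{h+1}(s_{h+1})\,c_h(J,s_h)}{c_h(s_h,a_h)\,c_h(J,s_h,s_{h+1})},\qquad Z=\frac{R_{e-1}(s_{e-1},a_{e-1}|s_e)}{c_{e-1}(s_{e-1},a_{e-1})}.$$

**Step 4: only the last factor costs anything.** Summing $c_h(j,s)$ over the labels with $\sigma_h(s)=a$ gives $c_h(s,a)$. Therefore
$$\mathbb E_Q[Z_h;\,e>h+1]\le\sum_{s'}c_{h+1}(s')\sum_{s,a}R_h(s,a|s')=Q(e>h+1).$$
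By $\log y\le y-1$, it follows that $\mathbb E_Q[\log Z_h;\,e>h+1]\le0$. For the last factor, Lemma A.2 applied to $R_h$ gives
$$\mathbb E_QZ\le\sum_{h<H}\sum_{s,a}\max_{s'}R_h(s,a|s')\le HD.$$
Jensen's inequality now yields $\Phi\le\log(3HD)$. ∎

## Appendix C Proof of Lemma 6.2

We may assume $\zeta\le1$. Fix the entire run of the algorithm. Write $\nu_h^t=\nu_{t-h+1,h}$ for the cohort at layer $h$ in round $t$.

Let $\rho_1=\delta_{s_1}$ and $\rho_{h+1}(s')=\max_{s\in K_{W,h},\,a}\widehat P_h(s'|s,a)$, where an empty maximum is zero. Cohorts have mass at most 1, so $\nu^t_h\le\rho_h$. By Lemma A.2, each $\rho_h$ has mass at most $D=dW$.

The hitting probability $p_{i_0+w}$ is attained by a deterministic Markov policy $\sigma$. Draw a surrogate path $s_1,s_2,\dots$ under $\sigma$. This path is the only randomness in the proof.

**The leading cohort.** We move a marker $(i,e)$ along the path. It starts at $(i_0+1,1)$ in round $i_0+1$, and in round $t$ it satisfies $i+e-1=t$.

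- If $s_e\in K_{i,e}$, the round is a *pass* and the marker moves to $(i,e+1)$.
- Otherwise the round is a *failure* and the marker moves to $(i+1,e)$.

We stop after $H$ passes or $w$ failures. Let $E$ be the event that $s_h\notin K_{i_0+w,h}$ for some $h$. On $E$, there are $w$ failures and fewer than $H$ passes.

Suppose the marker is at $(i,e)$ in round $t$. For each $h<e$ we have $s_h\in K_{i,h}\subseteq K_{t-h,h}$. This has two consequences. First, the kernels $G_h$ of round $t$ agree with $\widehat P_h$ along the path before layer $e$. Second, by (4) and $\pi\ge u/H$, each of $\nu_1^t(s_1),\dots,\nu_e^t(s_e)$ is positive.

**The potential.** With $e$ the marker's layer in round $t$, define
$$Y_t=\prod_{h\le e}\frac{\rho_h(s_h)}{\nu^t_h(s_h)},\qquad X_t=\frac{Y_{t+1}}{Y_t}.$$
The potential starts at 1 and is always at least 1. Hence $\prod_tX_t\ge1$. Cancelling common factors gives
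$$X_t=\prod_{h<e}\frac{\nu^t_h(s_h)}{\nu^{t+1}_{h+1}(s_{h+1})}\times\begin{cases}\nu_{i,e}(s_e)&\text{in a failure},\\[4pt]\nu_{i,e}(s_e)\,\dfrac{\rho_{e+1}(s_{e+1})}{\nu_{i,e+1}(s_{e+1})}&\text{in a pass}.\end{cases}$$

**One round.** Fix $(i,e)$, and hence $t$. Known sets only grow, so $\nu^{t+1}_{h+1}$ is at least the denominator used in (1) in round $t$. By (1),
$$\widehat{\mathbb E}_\sigma[X_t;\text{ failure at }(i,e)]\le3HD\sum_{x\notin K_{i,e}}\nu_{i,e}(x)\le3HD\zeta.$$
By (4) and $\pi_{i,e}\ge u/H$,
$$\sum_{x\in K_{i,e}}\nu_{i,e}(x)\widehat P_e(s'|x,\sigma_e(x))\le dH\,\nu_{i,e+1}(s').$$
Using (1) again,
$$\widehat{\mathbb E}_\sigma[X_t;\text{ pass at }(i,e)]\le3HD\cdot dH\sum_{s'}\rho_{e+1}(s')\le3dH^2D^2.$$

**Conclusion.** Let $y=\zeta^{-w/(w+H)}\ge1$. On $E$, some pass has $X_t\ge y$ or some failure has $X_t\ge y^{-H/w}$, since otherwise $\prod_tX_t<1$. There are at most $WH$ marker positions. Markov's inequality gives
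$$\widehat{\mathbb P}_\sigma(E)\le WH\Big(\frac{3dH^2D^2}y+3HD\zeta y^{H/w}\Big)\le6(dHW)^3\zeta^{w/(w+H)}.\qquad∎$$

## Appendix D From the surrogate to the true MDP

We work on the event of Lemma A.3. By Lemma A.4,
$$|(P_h-\widehat P_h)f(s,a)|\le\eta_h(s)\qquad\text{for }f\in\mathcal F,\ s\in K_{W,h}. \tag{8}$$

**Lemma D.1 (Tracking).** Let $\nu_1=\delta_{s_1}$ and $\nu_{h+1}=(\nu_h\mathbf 1_{K_h})\pi_h\widehat P_h$, for any rules $\pi_h$ and any sets $K_h\subseteq K_{W,h}$. Let $\alpha_h$ be a steering rule for $(\nu_h,\pi_h)$, and let $m_h$ be the true law of $s_h$ under these steering rules. Then, for $f\in\mathcal F$ and $q\in\mathcal Q$,
$$m_h(f)\ge\nu_h(f)-(h-1)\Delta,\qquad(m_h\alpha_h)(q)\ge(\nu_h\pi_h)(q)-(h-1)\Delta-1/n.$$

*Proof.* The first inequality holds for $h=1$. At any layer it implies the second, by (2) and because $s\mapsto\sum_a\alpha_h(a|s)q(s,a)$ is a convex combination of members of $\mathcal F$.

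For the induction step, take $q=P_hf\in\mathcal Q$. Then $m_{h+1}(f)=(m_h\alpha_h)(q)$. By $q\ge0$ and (8),
$$(\nu_h\pi_h)(q)\ge\nu_{h+1}(f)-\nu_h(\eta_h).$$
The measure $\nu_h$ is dominated by the surrogate's state distribution under $\pi$. Hence $\nu_h(\eta_h)+1/n\le\Delta$, which completes the induction. ∎

**Proof of Lemma 6.3.** Let $q=\|\phi\|^2_{\Lambda_{i,h}^{-1}}/(n\kappa_i)\in\mathcal Q$ and $f_j(s)=\min\{1,nq(s,u_j(s))\}\in\mathcal F$. Outside $K_{i,h}$, some $f_j$ equals 1. By Lemma D.1,
$$\nu_{i,h}(\mathcal S\setminus K_{i,h})\le\sum_j\nu_{i,h}(f_j)\le d\Big[(m_{i,h}u)\big(\min\{1,nq\}\big)+(H-1)\Delta\Big].$$
Since $\sum_l\|\phi(z_l)\|^2_{\Lambda_{i,h}^{-1}}\le d$, inequality (6) bounds the first term in brackets by $d/(n\kappa_i)+\Delta$. ∎

**Lemma D.2 (Transfer).** For any quadratic forms $q_1,\dots,q_H$ with values in $[-1,1]$,
$$\sup_\pi\mathbb E_\pi\sum_hq_h(z_h)\le\max_\pi\widehat{\mathbb E}_\pi\sum_hq_h(z_h)\mathbf 1\{s_h\in K_{W,h}\}+\xi.$$

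*Proof.* Let $V_h$ be the optimal value function for the rewards $q_h$ in the true MDP, and let $\sigma$ be a deterministic optimal policy. The function $q_h+P_hV_{h+1}$ is a quadratic form with values in $[-H,H]$. Hence $(V_h+H)/(2H)\in\mathcal F$. For $s\in K_{W,h}$ and $z=(s,\sigma_h(s))$, inequality (8) gives
$$V_h(s)\le q_h(z)+\widehat P_hV_{h+1}(z)+2H\eta_h(s).$$
At other states, $V_h\le H$. Unrolling along the surrogate gives a total error of at most $2H^2\Delta+Hp_W=\xi$. ∎

**Proof of Lemma 6.4.** The intersection in Algorithm 2 contains $P_h$, so it is nonempty. Let $\bar V$ and $\bar\pi$ be optimal for $(\bar P,r)$, and put $\psi_h=(P_h-\bar P_h)\bar V_{h+1}$. The Bellman equations give $V^\pi-\bar V_1(s_1)\le\mathbb E_\pi\sum_h\psi_h(z_h)$ for all $\pi$, with equality for $\bar\pi$. Thus
$$V^\star-V^{\bar\pi}\le\mathbb E_{\pi^\star}\sum_h\psi_h(z_h)-\mathbb E_{\bar\pi}\sum_h\psi_h(z_h). \tag{9}$$
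The functions $\pm\psi_h/H$ are linear with values in $[-1,1]$. Since $\bar V_{h+1}/H\in\mathcal F$, Lemma A.4 bounds them by $\eta_h$ on known states. Applying Lemma D.2 to each sign bounds (9) by $2H(H\Delta+\xi)\le3H\xi$. ∎

## Appendix E Proof of Theorem 5.2

### E.1 Part (a)

Let $w=H\lceil\log n\rceil$, $J=\lceil\log_4\sqrt n\rceil$ and $W=Jw$. Split the cohorts into $J$ consecutive blocks of size $w$, and use $\kappa_i=4^j/n$ in block $j$.

For $\zeta\ge1/n$ we have $\zeta^{w/(w+H)}\le3\zeta$. Lemmas 6.2 and 6.3 therefore give
$$p_{jw}\le3\Gamma(d^24^{-j}+dH\Delta),\qquad0\le j\le J, \tag{10}$$
where the case $j=0$ is trivial. A state that becomes known in block $j$ lies outside $K_{(j-1)w,h}$ and has $\eta_h=2^jd\beta/\sqrt n$. Using $2^J\le2n^{1/4}$, we get
$$\Delta\le\frac{d\beta}{\sqrt n}\Big(1+\sum_{j=1}^J2^jp_{(j-1)w}\Big)\le\frac{13\Gamma d^3\beta}{\sqrt n}+\frac{12\Gamma d^2H\beta}{n^{1/4}}\,\Delta.$$
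If $n^{1/4}\ge24\Gamma d^2H\beta$, then $\Delta\le26\Gamma d^3\beta/\sqrt n$. Together with (10) for $j=J$, this gives
$$\xi\le\mathrm{poly}\big(d,H,\log(n/\delta)\big)/\sqrt n.$$
So some $n=\widetilde O(\mathrm{poly}(d,H)/\epsilon^2)$ makes $3H\xi\le\epsilon$. By Lemma 6.1, the elapsed time is $O(H^{1+1/k}\log^2n)$. ∎

### E.2 Part (b)

Run Algorithm 1 with $W=H$ and $\kappa_i=n^{-2/3}$. This uses $N=H^2n$ trajectories. Let $\bar\xi$ be the right side of (5). It is known to the learner and satisfies $\bar\xi\le\mathrm{poly}(d,H)\sqrt\beta\,n^{-1/6}$. Assume for now that
$$12dH\bar\xi\le\lambda^\star. \tag{11}$$
This implies $\zeta\le1$, so $\xi\le\bar\xi$. We add one ordinary deployment of $N$ trajectories.

**Design.** We use the log-determinant argument of Kiefer and Wolfowitz (1960), which Qiao and Wang (2023) extended to policies. Put
$$\Sigma_h(\pi)=\bar\xi I+\widehat{\mathbb E}_\pi\big[\phi(z_h)\phi(z_h)^\top\mathbf 1\{s_h\in K_{W,h}\}\big].$$
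As $\pi$ ranges over Markov policies, these tuples form a compact convex set. Let $\pi^0$ maximize $\sum_h\log\det\Sigma_h(\pi)$, and write $\Sigma_h=\Sigma_h(\pi^0)$. First-order optimality gives $\sum_h\mathrm{tr}(\Sigma_h^{-1}\Sigma_h(\pi))\le dH$ for every $\pi$. Lemma D.2 with $q_h=\bar\xi\|\phi\|^2_{\Sigma_h^{-1}}$ yields
$$\sup_\pi\mathbb E_\pi\sum_h\|\phi(z_h)\|^2_{\Sigma_h^{-1}}\le dH+1\le2dH. \tag{12}$$
By the definition of $\lambda^\star$, it follows that $\lambda^\star\,\mathrm{tr}(\Sigma_h^{-1})\le2dH$. With (11), this gives $\Sigma_h\succeq6\bar\xi I$.

**Deployment.** Deploy the steering rules of Lemma D.1 for $\pi^0$, with $K_h=K_{W,h}$. Let $\Lambda_h$ be the regularized Gram matrix of the $N$ new pairs at layer $h$. Apply Lemma D.1 to $q=\langle v,\phi\rangle^2$ for unit vectors $v$, and use Hoeffding's inequality over a net of $\mathcal Q$. With probability at least $1-\delta/4$, for all $h$,
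$$\Lambda_h/N\succeq\Sigma_h-(\bar\xi+H\Delta+\beta/\sqrt n)I\succeq\Sigma_h-3\bar\xi I\succeq\Sigma_h/2.$$
By (12) and the Cauchy–Schwarz inequality, every policy then satisfies
$$\mathbb E_\pi\sum_h\|\phi(z_h)\|_{\Lambda_h^{-1}}\le2H\sqrt{d/N}.$$

**Planning.** Form the sets (3) from the new data, using only the tests $\max_aq(\cdot,a)$ with $q\in\mathcal Q$ linear. This class has a $1/N$-net of log-size $O(d\log N)$. The confidence-set arguments of Lemmas A.3 and A.4 therefore apply with $\beta'=C\sqrt{d\log(NH/\delta)}$ and failure probability $\delta/4$.

Plan with kernels $\bar P_h$ from these sets. Each $\bar V_{h+1}/H$ belongs to the smaller test class, so (9) gives
$$V^\star-V^{\bar\pi}\le4\beta'H^2\sqrt{d/N}$$
for every reward. This is at most $\epsilon$ for some $N=\widetilde O(d^2H^4/\epsilon^2)$ with $n\ge\epsilon^{-2}$. For such $n$, the hypothesis on $\epsilon$ implies (11). The extra deployment adds $H$ ticks. ∎

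## Appendix F Proof of Theorem 5.3

**The instance.** We use a combination lock, the standard hard instance for limited adaptivity (cf. Huang et al., 2022; Barnea et al., 2026). There are two states, *good* and *bad*. The initial state is good, and the actions are $[d]$. Draw $b_1,\dots,b_H$ independently and uniformly from $[d-1]$. Set
$$\phi(\text{good},a)=\mathbf e_a,\qquad\phi(\text{bad},a)=\mathbf e_d,\qquad\mu_h(\text{good})=\mathbf e_{b_h},\qquad\mu_h(\text{bad})=\mathbf 1-\mathbf e_{b_h}.$$
These kernels are admissible, and a trajectory stays good exactly as long as it plays the key $b$. Following the key to layer $h$ and then acting uniformly shows that $\lambda^\star\ge1/d$. The reward is $\langle\phi,\mathbf 1-\mathbf e_d\rangle$ at layer $H$ and zero elsewhere, so $V^\star=1$.

Fix all internal randomness of the learner and of its instructions. Each instruction then specifies a sequence of actions to play while the state remains good. Let $x(t)$ be the deepest layer at which some trajectory has acted in the good state by time $t$, with $x(0)=0$. Given the history at time $t$, the key entries beyond layer $x(t)$ are independent and uniform.

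Call an instruction sent to a good trajectory at time $t$ *lucky* if it matches the key on all of the layers $x(t)+1,\dots,x(t)+g$. At most $NH$ instructions are ever followed. So the probability that one of them is lucky is at most $NH(d-1)^{-g}\le1/8$.

**Reaching the end without luck is slow.** Let $X=H-1$. Suppose that no instruction is lucky and $x(T)\ge X$. Then $T\ge X$, so $v=X/(2T)\le1/2$.

Let $t^\star$ maximize $x(t)-vt$ over $0\le t\le T$, and put $x^\star=x(t^\star)$. Then $x^\star\ge X/2$ and
$$x^\star-x(t^\star-\ell)\ge v\ell\qquad\text{for }0\le\ell\le t^\star. \tag{13}$$
Taking $\ell=1$ shows that some trajectory acts in the good state at layer $x^\star$ in tick $t^\star$. Let its instructions before that tick be sent at the times $t^\star-\ell_j$, where
$$x^\star=\ell_1>\dots>\ell_{k'}>\ell_{k'+1}:=0,\qquad k'\le k.$$

Under its $j$-th instruction, this trajectory starts at layer $x^\star-\ell_j+1\le x(t^\star-\ell_j)+1$ and is still good at layer $x^\star-\ell_{j+1}$. The instruction is not lucky, so
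$$x^\star-\ell_{j+1}\le x(t^\star-\ell_j)+g.$$
With (13), this gives $\ell_{j+1}\ge v\ell_j-g$. Iterating and using $v\le1/2$,
$$0=\ell_{k'+1}\ge v^kX/2-2g.$$
Hence $v\le(4g/X)^{1/k}$, that is, $T\ge\frac X2\big(\frac X{4g}\big)^{1/k}$.

**Conclusion.** If $T$ is smaller than this bound, then $x(T)\ge X$ has probability at most $1/8$. When $x(T)<X$, the entry $b_{H-1}$ is uniform given the data. An $\epsilon$-optimal policy has value above $1/2$, and a fixed policy achieves this for at most one value of $b_{H-1}$. The success probability, averaged over the key, is therefore at most
$$\frac18+\frac1{d-1}<\frac12.$$
This contradicts $(\epsilon,\delta)$-correctness. ∎
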